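# CONVERGENCE TO UNSTABLE POINTS UNDER DEGENERATE MARTINGALE NOISE: A THRESHOLD AT BRACKETS OF ORDER TWO

Claude

*Autonomous unpublished manuscript*

A stochastic approximation has a smooth drift and predictable steps of order $n^{-\gamma}$, $1/2<\gamma\le1$. Its bounded martingale noise acts only along given smooth vector fields. The *order* of a linearly unstable point is the least number of noise fields in a Lie bracket of the drift and noise fields that has an unstable component there. The known excitation conditions amount to order one. We prove that convergence to the point is still impossible at order two, and that this is the limit: at each order from three on, there are polynomial examples that converge with probability close to 1. Suppose the point is hyperbolic with one unstable direction, and its stable manifold is curved along the noise. Then all such processes avoid it if and only if its order is at most two. Every finite order suffices if the drift is analytic, the noise fields are constant and the steps are exactly $cn^{-\gamma}$.

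## 1. Introduction

Let $F,G_1,\dots,G_m$ be $C^\infty$ vector fields on $\mathbf R^d$. We study processes

$$v(n+1)=v(n)+a_nF(v(n))+\sum_{i=1}^m\zeta_n^iG_i(v(n)),\qquad n\ge n_0, \tag{1}$$

adapted to a filtration $(\mathscr F_n)$. The step $a_n$ is $\mathscr F_n$-measurable. The vector $\zeta_n\in\mathbf R^m$ is $\mathscr F_{n+1}$-measurable, with $\mathbf E(\zeta_n\mid\mathscr F_n)=0$. Both are of size $n^{-\gamma}$. The fields $G_i$ give the directions in which the noise can push.

Suppose that $F(p)=0$ and that $DF(p)$ has an eigenvalue with positive real part. Pemantle (1990) proved that $\mathbf P(v(n)\to p)=0$ when the noise can push in every direction. To show that some such hypothesis is needed, he took the saddle $F(x,y)=(-x,y)$ with horizontal noise, which never moves the process off the stable manifold. Later in the same paper, for another purpose, he drew a saddle whose stable manifold is the parabola $y=x^2$.

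Putting the first noise together with the second saddle raises a question. At the saddle itself the noise has no unstable component. Nearby, it does move the process off the parabola. How indirect can this effect be and still prevent convergence?

For diffusions, indirect effects of noise are measured by Lie brackets, and the theorem of Hörmander (1967) accepts brackets of any length. For (1), with steps and noise as general as Pemantle allows, the answer is different. A bracket containing two noise fields is enough. A bracket containing three is not.

REMARK. A count of scales explains the number two. Put $\sigma=n^{-\gamma/2}$. While the flow of $F$ runs for unit time, the process takes about $\sigma^{-2}$ steps and the noise moves it by about $\sigma$. A bracket with $k$ noise fields therefore moves it by about $\sigma^k$. On the other hand, a straight step tangent to a curved manifold misses the manifold by the square of its length, and these errors add up to $\sigma^2$. They depend on $a_n$ and on the covariance of $\zeta_n$, both of which may be chosen in view of the past. So they form a control of strength $\sigma^2$, which beats the bracket when $k\ge3$.

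Two limitations should be stated. The fields here are smoother than the $C^2$ fields of Pemantle's theorem. Also, beyond order two we decide the fate of an individual system only under further hypotheses: hyperbolicity and curvature in Theorem 1, and analyticity, constant noise fields and exact steps in Theorem 4.

Section 2 states the results and relates them to earlier work. Section 3 contains the geometry, Section 4 constructs the convergent processes, and Section 5 proves nonconvergence.

## 2. Statement of the theorems and motivating examples

Fix $\gamma\in(1/2,1]$ and put $\varepsilon_n=n^{-\gamma}$. Call the process (1) *admissible* if there are constants $c_1,\dots,c_4>0$ such that, for all $n$ and all unit vectors $\theta\in\mathbf R^m$,

$$c_1\varepsilon_n\le a_n\le c_2\varepsilon_n,\qquad \mathbf E\big((\zeta_n\cdot\theta)^+\mid\mathscr F_n\big)\ge c_3\varepsilon_n,\qquad |\zeta_n|\le c_4\varepsilon_n. \tag{2}$$

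When $m=d$ and the $G_i$ are the coordinate vectors, these are Pemantle's conditions.

From now on the unstable point is the origin and $T=DF(0)$. Write $\mathbf R^d=U\oplus W$, where $W\ne\{0\}$ is the spectral subspace for the eigenvalues of $T$ with positive real part and $U$ is the spectral subspace for the others. Let $\pi$ be the projection onto $U$ along $W$.

The *order* $\kappa$ is the least $k$ such that some iterated Lie bracket $X$ of $F,G_1,\dots,G_m$, with $k$ of its entries taken from the $G_i$, has $X(0)\notin U$. Entries equal to $F$ are not counted, and a single field counts as a bracket. If there is no such bracket, $\kappa=\infty$.

The origin is *hyperbolic* if no eigenvalue of $T$ has real part zero. Its local stable manifold is then the graph of a map $g$ from a neighborhood of 0 in $U$ to $W$. Say that this manifold is *curved along the noise* if the vectors $D^2g(0)(\pi G_i(0),\pi G_j(0))$, together with their images under the powers of $T$, span $W$. When $\dim W=1$, this only asks that one of these vectors be nonzero.

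THEOREM 1. *Suppose that the origin is hyperbolic, that its stable manifold is curved along the noise, and that $3\le\kappa\le\infty$. Let $0<\delta\le1/2$. Then there is an admissible process with $\mathbf P(v(n)\to0)>1-\delta$. It has*

$$a_n=c_0\varepsilon_n,\qquad \zeta_n=\varepsilon_n\Sigma_n^{1/2}Y_n.$$

*Here $c_0$ is a constant, the $Y_n$ are independent and uniform on $\{-1,1\}^m$, and $\Sigma_n$ is a symmetric matrix determined by $(n,v(n))$ with $\|\Sigma_n-I\|\le\delta$.*

Constant noise fields never satisfy the hypotheses of Theorem 1, because for them curvature along the noise forces $\kappa\le2$. In that case the steps can serve as the control.

THEOREM 2. *Let $k\ge3$ and $0<\delta\le1/2$. On $\mathbf R\times\mathbf C\times\mathbf R$ take $m=1$, $G=(1,0,0)$ and*

$$F(x,z,y)=\big(-x,\ \ iz-|z|^4z,\ \ y-|z|^2-2|z|^6+x^k\big).$$

*The origin is linearly unstable and has order $k$. Let $\zeta_n=\pm\varepsilon_n$, with independent fair signs. There is a choice of $a_n\in\{(1-\delta)\varepsilon_n,(1+\delta)\varepsilon_n\}$, determined by $(n,v(n))$, for which $\mathbf P(v(n)\to0)>1-\delta$.*

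In both theorems $n_0$ is large, and $v(n_0)$ may be any point of a certain nonempty open set. Thus a random start with a positive density does not remove the trap. The next theorem shows that neither construction has a counterpart at lower order.

THEOREM 3. *If $\kappa\le2$, then $\mathbf P(v(n)\to0)=0$ for every admissible process.*

COROLLARY. *Suppose that the origin is hyperbolic and its stable manifold is curved along the noise. Then $\mathbf P(v(n)\to0)=0$ for every admissible process if and only if $\kappa\le2$.*

Theorem 1 uses variable noise fields and Theorem 2 uses adaptive steps. For analytic drifts, the threshold disappears once the fields are constant and the steps are an exact power of $n$, however dependent the noise may be.

THEOREM 4. *Suppose that $F$ is real analytic near 0, that the $G_i$ are constant, and that $\kappa<\infty$. Then $\mathbf P(v(n)\to0)=0$ for every admissible process with $a_n=c_0\varepsilon_n$, where $c_0>0$ is a constant.*

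**Earlier work.** Nonconvergence theorems for urns go back to Hill, Lane and Sudderth (1980). Pemantle's theorem was extended to unstable invariant sets by Benaïm (1999), among others. Brandière and Duflo (1996) asked only that the component of the noise in $W$ be nondegenerate. Raimond and Tarrès (2023) corrected that argument and extended it. In the present setting their result reads as follows.

THEOREM [Raimond and Tarrès (2023), Theorem 2.2.4]. *If $\kappa=1$, then $\mathbf P(v(n)\to0)=0$ for every admissible process.*

The "excitation of order $k$" in those two papers means excitation of $W$ over $k$ consecutive steps. It is unrelated to brackets.

Another line of work constructs stable manifolds for sequences of maps and does without excitation. See Mușat and Boumal (2026) for deterministic iterations from almost every starting point. Qiu, Ma, Milzarek and Zhang (2026) treat stochastic recursions whose update maps satisfy pathwise regularity and invertibility conditions. Nothing of that kind is assumed in (2). That the choice of conditional variances can localize a martingale is known from Gurel-Gurevich, Peres and Zeitouni (2014), although curvature plays no part there.

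**Examples.** Take $F(x,y)=(-x,y-3x^2)$. This is the saddle of Pemantle's Figure 1 with its parameter set to zero, and its stable manifold is $y=x^2$. For horizontal noise $G=(1,0)$ we have $[G,[G,F]]=(0,-6)$. So $\kappa=2$, and Theorem 3 rules out convergence.

Keep this $F$, and take $G=(1,2x+x^{k-1})$ with $k\ge3$. In the coordinates $x$ and $w=y-x^2$,

$$F=-x\partial_x+w\partial_w,\qquad G=\partial_x+x^{k-1}\partial_w.$$

Give $x$ weight 1 and $w$ weight $k$. Then $F$ preserves the weight of a monomial and $G$ lowers it by 1. A bracket with fewer than $k$ entries $G$ therefore sends $w$ to a polynomial that vanishes at 0. On the other hand, writing $\operatorname{ad}_X=[X,\cdot\,]$,

$$[F,G]=G-(k+1)x^{k-1}\partial_w,\qquad \operatorname{ad}_G^{k-1}[F,G]=-(k+1)(k-1)!\,\partial_w.$$

So $\kappa=k$, and Hörmander's condition holds at every point of the plane. Nevertheless, Theorem 1 gives a process that converges to the saddle.

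For an example with naturally dependent noise, let an urn hold masses of three colors in proportions $v$. At each turn, add half a unit of the first color with probability $P(v)\in(0,1)$, and otherwise half a unit of the second. Divide another half unit among the three colors by a fixed rule depending on $v$. The simplex is two-dimensional, but there is only one noise field, the constant $(1,-1,0)$. If $P$ and the rule are analytic and the initial mass is an integer, Theorem 4 excludes every interior linearly unstable point of finite order.

## 3. Proofs: Geometric part

The letters $c$ and $C$ denote positive constants that may change from line to line. Vector fields act on functions by differentiation, and a *word* is a composition of the operators $F,G_1,\dots,G_m$. Let $G(v)$ be the matrix with columns $G_i(v)$. We use the following result; see Kelley (1967) or Hirsch, Pugh and Shub (1977).

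THEOREM (Center-stable manifold theorem). *For each finite $j$, there is a $C^j$ map $g$ from a neighborhood of 0 in $U$ to $W$ such that $g(0)=0$, $Dg(0)=0$ and $F$ is tangent to the graph of $g$.*

Each calculation below involves finitely many derivatives, and $j$ is taken large enough for them. For $u\in U$ and $y\in W$ put

$$w(u+y)=y-g(u),\qquad b(v)=Dw(v)G(v).$$

The columns of $b$ are the functions $G_iw$. A vector field $X$ has $X(0)\in U$ exactly when $Xw(0)=0$. Since $Fw$ vanishes wherever $w$ does, Taylor's formula in the coordinates $(u,w)$ gives a matrix function $A$ with

$$Fw=Aw,\qquad A(0)=T|_W. \tag{3}$$

Let $L$ be the span of the vectors $T^jG_i(0)$, $j\ge0$.

PROPOSITION 1. *We have $\kappa\ge2$ if and only if $b(0)=0$, and then $L\subseteq U$. In that case, $\kappa\ge3$ if and only if $Db(0)$ vanishes on $L$.*

PROOF. Every field $X$ satisfies $[F,X](0)=-TX(0)$. So the values at 0 of the brackets with one noise field span $L$. As $U$ is invariant under $T$, the first assertion follows. Assume now that $\kappa\ge2$.

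Suppose $Db(0)$ vanishes on $L$. Consider the class of $W$-valued functions $f$ with $f(0)=0$ and $Df(0)|_L=0$. It contains $w$ and the $G_iw$. It is stable under $F$ and under multiplication by matrix functions. By (3), it therefore contains $Zw$ for every word $Z$ with one noise field. If $f$ is in the class, then $G_if(0)=0$. Also, $F$ applied to any function vanishes at 0. Hence $Zw(0)=0$ for every word with two noise fields, and $\kappa\ge3$.

Conversely, let $\kappa\ge3$, and let $X,Y$ be in the real span of the fields $\operatorname{ad}_F^jG_i$. Then $XYw(0)=YXw(0)$. The left side depends on $X$ only through $X(0)$, and the right side depends on $Y$ only through $Y(0)$. So both equal $\Lambda(X(0),Y(0))$ for a bilinear map $\Lambda:L\times L\to W$. Evaluate

$$FXYw=[F,X]Yw+X[F,Y]w+XY(Aw)$$

at 0, where $w$, $Xw$ and $Yw$ vanish. The result is $T\Lambda(x,y)=\Lambda(Tx,y)+\Lambda(x,Ty)$, which implies

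$$\Lambda(x,y)=e^{-tT}\Lambda(e^{tT}x,e^{tT}y).$$

The right side tends to 0 as $t\to\infty$, because $e^{tT}$ grows at most polynomially on $U$. Thus $D(G_iw)(0)x=\Lambda(x,G_i(0))=0$ for $x\in L$. □

The other two propositions are needed only for Theorem 4. The first absorbs the discretization error into the drift. It is an instance of backward error analysis; see Hairer, Lubich and Wanner (2006), Chapter IX.

PROPOSITION 2. *Under the hypotheses of Theorem 4, one can append two deterministic coordinates tending to 0 to $v(n)$ so that the enlarged process satisfies*

$$v(n+1)=\varphi_{a_n}(v(n))+G\zeta_n+O(\varepsilon_n^{\kappa+2}) \tag{4}$$

*near the origin. Here $\varphi$ is the flow of an analytic field for which the origin is a linearly unstable zero of order $\kappa$.*

PROOF. Put $s_n=1/(na_n)$. Its limit $s_*$ is 0 if $\gamma<1$ and $1/c_0$ if $\gamma=1$. Without noise, $X=(v,a,s)$ moves in one step to $X+aH(X)$, where

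$$H(v,a,s)=\Big(F(v),\ \ (1+as)^{-\gamma}-1,\ \ s\,\frac{(1+as)^{\gamma-1}-1}{a}\Big).$$

This field is analytic near $X_*=(0,0,s_*)$. It vanishes there, with linear part $\operatorname{diag}(T,-\gamma s_*,0)$.

Set $H_1=H$. Suppose that the flow of $H_j$, run from $X$ for time $a$, ends at $X+aH(X)+a^{j+1}E_j(X)$ with $E_j$ analytic. This holds for $j=1$. Put $H_{j+1}=H_j-a^jE_j$. The $a$-components of these fields are divisible by $a$, so the coordinate $a$ changes by $O(a^2)$ in time $a$. The correction therefore shifts the endpoint by $-a^{j+1}E_j(X)+O(a^{j+2})$. The new error is analytic and $O(a^{j+2})$, so the supposition holds for $j+1$.

Take the field $H_{\kappa+1}$. Since $E_1(X_*)=0$, it has the same linear part as $H$. On the subspace $\{a=0,\ s=s_*\}$ it equals $(F,0,0)$. The noise fields $(G_i,0,0)$ are also tangent to this subspace, so the brackets at $X_*$ are the original ones. Finally, translate $X_*$ to the origin. □

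The next proposition collects finitely many derivatives of $w$ into a vector that obeys an almost linear equation, as in Carleman linearization.

PROPOSITION 3. *Let the fields be analytic near 0, and let $\kappa<\infty$. There are a vector $N=N(v,r)$, defined for $v$ near 0 and $0<r\le1$, and constant matrices $\mathcal A,\mathcal B_1,\dots,\mathcal B_m,\mathcal D$ with the following properties.*

(i) *$cr^\kappa\le|N|\le C$.*

(ii) *$FN=\mathcal AN+O(|v|+r)|N|$, $\ rG_iN=\mathcal B_iN+O(r)|N|$ and $r^2G_iG_jN=O(|N|)$.*

(iii) *The first block of $N$ is $w$, and $\mathcal A$ is block diagonal with first block $T|_W$. Also $r\partial_rN=\mathcal DN$, and $\mathcal D$ commutes with $\mathcal A$.*

(iv) *Let $\mathcal L$ be a space of linear functionals that contains the coordinates of the first block and is stable under $\ell\mapsto\ell\mathcal A$ and $\ell\mapsto\ell\mathcal B_i$. Then there are finitely many $\ell_j\in\mathcal L$ such that $|N|\le\sum_j|\ell_jN|$ whenever $|v|+r$ is small.*

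PROOF. The ring of germs of analytic functions is Noetherian. So there is a finite list $X_1,\dots,X_q$ of fields of the form $\operatorname{ad}_F^jG_i$, including all the $G_i$, such that each $[F,X_\alpha]$ is a combination of the list with analytic coefficients.

For $I=(\alpha_1,\dots,\alpha_j)$ put $f_I=X_{\alpha_1}\cdots X_{\alpha_j}w$, with $f_\emptyset=w$. Write $iI$ for the index with $f_{iI}=G_if_I$. Starting from (3) and using $FX_\alpha=X_\alpha F+[F,X_\alpha]$, induction gives

$$Ff_I=\sum_{|J|\le|I|}C_{IJ}(v)f_J.$$

Define $N=(r^{|I|}f_I(v))_{|I|\le\kappa}$ and

$$(\mathcal AN)_I=\sum_{|J|=|I|}C_{IJ}(0)N_J,\qquad(\mathcal DN)_I=|I|N_I.$$

Let $(\mathcal B_iN)_I$ be $N_{iI}$ if $|I|<\kappa$ and 0 if $|I|=\kappa$. Then (iii) holds.

We claim that each word $Z$ with $j\le\kappa$ noise fields has an expansion $Zw=\sum_{|I|\le j}c_I(v)f_I$ in which the coordinates of the *leading part* $N\mapsto\sum_{|I|=j}c_I(0)N_I$ belong to $\mathcal L$. This is true for the empty word. Applying $F$ composes the leading part with $\mathcal A$, because $Fc_I(0)=0$. Applying $G_i$ composes it with $\mathcal B_i$, because the terms $(G_ic_I)f_I$ are no longer leading. This proves the claim.

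Some word with $\kappa$ noise fields has $Zw(0)\ne0$. By its expansion, some $f_I(0)$ with $|I|\le\kappa$ is nonzero, which gives (i). Now (ii) follows from the definitions, since a term $r^{|I|}f_I$ with $|I|>\kappa$ is $O(r)|N|$ by (i).

Finally, each $f_I$ is a linear combination of words with $|I|$ noise fields applied to $w$. By the claim, each coordinate of $N$ equals $\ell N+O(|v|+r)|N|$ for some $\ell\in\mathcal L$. Summing over the coordinates and absorbing the errors gives (iv). □

## 4. Proofs of Theorems 1 and 2: Construction of the traps

In each construction the process is rescaled so that the feedback creates a stable equilibrium. The following standard kind of estimate keeps it there. In this section, $o(1)$ denotes a quantity bounded by a deterministic number that tends to 0 as $n_0\to\infty$, uniformly in $n\ge n_0$.

LEMMA 1. *Fix $\delta'>0$ and $\alpha>1/2$. Let $Z_n$ be an adapted process in a Euclidean space, with $|Z_{n_0}|\le\delta'/2$. Suppose that whenever $|Z_n|\le\delta'$,*

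$$Z_{n+1}=Z_n+\varepsilon_nd_n+\mu_n,\qquad |d_n|\le C,\qquad d_n\cdot Z_n\le-c|Z_n|^2+o(1),$$

*where $\mu_n$ is a martingale difference with $|\mu_n|\le C\varepsilon_n^\alpha$. Then $\mathbf P(|Z_n|\le\delta'\text{ for all }n)=1-o(1)$.*

PROOF. By scaling, take $\delta'=1$. Put $V_n=|Z_n|^2$, and let $M$ be the martingale with increments $2Z_n\cdot\mu_n$, stopped when $V$ exceeds 1. Fix $\eta<\min(1/2,c/3)$.

By Azuma's maximal inequality, the probability that $|M_l-M_j|>\eta$ for some $l$ with $\sum_{i=j}^{l-1}\varepsilon_i\le2$ is at most $2\exp(-c'\varepsilon_j^{1-2\alpha})$. This is summable in $j$. Cutting longer intervals into such pieces shows that, with probability $1-o(1)$,

$$|M_l-M_j|\le\eta\Big(1+\sum_{i=j}^{l-1}\varepsilon_i\Big)\qquad\text{for all }l\ge j\ge n_0.$$

The increments of $V$ are $o(1)$. While $1/3\le V_i\le1$, the increment of $V-M$ is at most $-c\varepsilon_i/3$. So on the event above, $V$ rises by at most $\eta$ during any stretch of such times, and it cannot pass 1. □

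Put $\iota=1$ if $\gamma=1$ and $\iota=0$ otherwise. For each fixed $\alpha$,

$$(\varepsilon_n/\varepsilon_{n+1})^\alpha=1+\varepsilon_n(\alpha\iota+o(1)). \tag{5}$$

Here and in Section 5, write $u_n=\pi v(n)$ and $w_n=w(v(n))$.

PROOF OF THEOREM 1. Call a matrix *stable* if its eigenvalues have negative real parts. By hyperbolicity, we can choose $c_0>0$ so that $c_0T+\frac7{10}\iota$ is stable on $U$. For a symmetric $m\times m$ matrix $\Sigma$, put

$$\Phi(\Sigma)=\tfrac12\sum_{i,j}\Sigma_{ij}\,D^2g(0)(G_i(0),G_j(0)).$$

The curvature hypothesis says that the pair $(c_0T|_W+\iota,\Phi)$ is controllable. By the pole assignment theorem [Wonham (1967)], there is then a linear map $K$ from $W$ to the symmetric matrices such that $c_0T+\iota-\Phi K$ is stable on $W$.

Define $s_*\in W$ by $(c_0T+\iota)s_*=\Phi(I)$. Let $\bar u_n$ be the class of $u_n$ in $U/L$, and put

$$s_n=w_n/\varepsilon_n,\qquad Z_n=\big(\varepsilon_n^{-2/5}u_n,\ \ \varepsilon_n^{-7/10}\bar u_n,\ \ s_n-s_*\big).$$

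On $U\oplus(U/L)\oplus W$, the operator

$$S=\operatorname{diag}\big(c_0T+\tfrac25\iota,\ \ c_0T+\tfrac7{10}\iota,\ \ c_0T+\iota-\Phi K\big)$$

is stable. Choose an inner product for which $Sz\cdot z\le-c|z|^2$.

Set $\Sigma_n=I+K(s_n-s_*)$ if $Z_n$ is defined and $|Z_n|\le\delta'$, and set $\Sigma_n=I$ otherwise. Take $\delta'$ so small that $\|\Sigma_n-I\|\le\delta$. The process is admissible. Indeed, $|\zeta_n|\le\sqrt{2m}\,\varepsilon_n$, and

$$\mathbf E\big((\zeta_n\cdot\theta)^+\mid\mathscr F_n\big)\ge\frac{\mathbf E((\zeta_n\cdot\theta)^2\mid\mathscr F_n)}{2\sqrt{2m}\,\varepsilon_n}\ge\frac{\varepsilon_n}{4\sqrt{2m}}.$$

Suppose $|Z_n|\le\delta'$, so that $|v(n)|=O(\varepsilon_n^{2/5})$. Then

$$u_{n+1}=u_n+c_0\varepsilon_n\big(Tu_n+O(\varepsilon_n^{4/5})\big)+\pi G(v(n))\zeta_n.$$

The last term is $O(\varepsilon_n)$. Modulo $L$ it is $O(\varepsilon_n^{7/5})$, because $G_i(0)\in L$.

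Next, $D^2w(0)=-D^2g(0)$ on $U\times U$. So (3) and Taylor's formula give

$$w_{n+1}=w_n+c_0\varepsilon_nTw_n+b(v(n))\zeta_n-\Phi(\zeta_n\zeta_n^{\mathsf T})+o(\varepsilon_n^2).$$

The hypothesis $\kappa\ge3$ enters through Proposition 1, which yields

$$b(v(n))=O(|\bar u_n|+|w_n|+|v(n)|^2)=O(\varepsilon_n^{7/10}).$$

The conditional mean of $\zeta_n\zeta_n^{\mathsf T}$ is $\varepsilon_n^2\Sigma_n$. Hence, up to a martingale difference of size $O(\varepsilon_n^{7/10})$, the increment $s_{n+1}-s_n$ equals

$$\varepsilon_n\big[(c_0T+\iota)s_n-\Phi(\Sigma_n)+o(1)\big]=\varepsilon_n\big[(c_0T+\iota-\Phi K)(s_n-s_*)+o(1)\big].$$

Combining these estimates with (5), we obtain

$$Z_{n+1}=Z_n+\varepsilon_n(SZ_n+o(1))+\mu_n,\qquad|\mu_n|\le C\varepsilon_n^{3/5},$$

where $\mu_n$ is a martingale difference. The condition $|Z_{n_0}|<\delta'/2$ defines an open set of starting points, which contains $\varepsilon_{n_0}s_*$. By Lemma 1, $Z_n$ stays bounded with probability $1-o(1)$, and then $v(n)\to0$. □

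PROOF OF THEOREM 2. The eigenvalues of $T$ are $-1,\pm i$ and $1$, and $U=\{y=0\}$. Put $q=y-|z|^2$. Then

$$Fx=-x,\qquad Fq=q+x^k,\qquad Gx=1,\qquad Gq=0.$$

Giving $x$ weight 1 and $q$ weight $k$ shows, as in Section 2, that $\kappa\ge k$. Since $\operatorname{ad}_G^kF=k!\,\partial_y$, we have $\kappa=k$.

With $r_n=|z_n|^2$, the recursion (1) gives exactly

$$\begin{aligned}x_{n+1}&=(1-a_n)x_n+\zeta_n,\\ r_{n+1}&=r_n\big(1-2a_nr_n^2+a_n^2(1+r_n^4)\big),\\ q_{n+1}&=(1+a_n)q_n+a_nx_n^k-a_n^2r_n(1+r_n^4).\end{aligned} \tag{6}$$

Put $s_n=q_n/(\varepsilon_nr_n)$ and $s_*=1/(1+\iota)$. Let $a_n=\theta_n\varepsilon_n$, where $\theta_n=1+\delta$ if $q_n\ge s_*\varepsilon_nr_n$ and $\theta_n=1-\delta$ otherwise. Since $\gamma>1/2$, we can fix $\alpha<1/2$ with $\gamma(3\alpha-1)>(1-\gamma)/2$. Start in the open set

$$|x_{n_0}|<\varepsilon_{n_0}^\alpha/2,\qquad 1<r_{n_0}^2\log n_0<2,\qquad|s_{n_0}-s_*|<\delta/10.$$

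Because $\sum a_n^2<\infty$ and $\sum a_n=\infty$, the second line of (6) gives $r_n\le2r_{n_0}=o(1)$ and $r_n\to0$. It also gives $r_{n+1}/r_n=1+o(\varepsilon_n)$ and $r_{n+1}^{-2}\le r_n^{-2}+Ca_n$. Thus $r_n^{-2}\le Cn^{1-\gamma}\log n$.

Apply Lemma 1 to $x_n/\varepsilon_n^\alpha$. Its drift coefficient is $-\theta_n+\alpha\iota+o(1)\le-c$, and its martingale increments are $O(\varepsilon_n^{1-\alpha})$. So with probability $1-o(1)$, we have $|x_n|\le\varepsilon_n^\alpha$ for all $n$. On this event, $x_n^k=o(\varepsilon_nr_n)$ by the choice of $\alpha$. As long as $|s_n-s_*|\le\delta/10$, (5) and (6) then give

$$s_{n+1}=s_n+\varepsilon_n\big[(\theta_n+\iota)s_n-\theta_n^2+o(1)\big].$$

At $s=s_*$, the quantity $(\theta+\iota)s-\theta^2$ is at most $-\delta$ for $\theta=1+\delta$, and at least $\delta/2$ for $\theta=1-\delta$. Changing $s$ by $\delta/10$ changes it by at most $\delta/4$. So $s_n$ decreases when $s_n\ge s_*$ and increases otherwise, in steps of size $O(\varepsilon_n)$. It therefore stays within $\delta/10$ of $s_*$ forever. Hence $x_n$, $r_n$ and $q_n$ all tend to 0. □

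## 5. Proofs of Theorems 3 and 4: Probabilistic part

Let $\Gamma=\{v(n)\to0\}$, and suppose for a contradiction that $\mathbf P(\Gamma)>0$. Put $\sigma_n=\varepsilon_n^{1/2}$.

Both proofs follow one plan. On $\Gamma$ the quantity $w$ must be small, since otherwise the drift would carry the process away. This is the idea of Pemantle's Lemma 2. If a quantity stays small, so must its derivatives along the noise, since otherwise a moderately unlikely run of noise would make it large. This step is in the spirit of the lemma of Norris (1986). Repeating it contradicts the assumed order.

We may take $(\mathscr F_n)$ to be generated by the starting point, the steps and the noise, since (2) survives this reduction. Let $\mathbf P_n$ be a regular conditional law given $\mathscr F_n$. For $k\ge n$ put $t_k=a_n+\dots+a_{k-1}$. Let $n(t)$ be the last $k$ with $t_k\le t$. It is a stopping time, and $\varepsilon_{n(1)}\ge c\varepsilon_n$.

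For a fixed $\omega\in\Gamma$, *with high probability* means with $\mathbf P_n$-probability tending to 1 as $n\to\infty$. Lévy's zero-one law gives two facts, each valid for almost every $\omega\in\Gamma$.

- If a condition holds for all large $k$ almost surely on $\Gamma$, then with high probability it holds for all $k\ge n$.
- If a random variable $K$ is finite on $\Gamma$, then with high probability $K\le K(\omega)+1$.

In particular, there are numbers $\delta_n\to0$ such that $\sup_{k\ge n}|v(k)|\le\delta_n$ with high probability.

The unlikely runs of noise come from a change of measure, as in the support theorem of Stroock and Varadhan (1972).

LEMMA 2. *Let $h_n:[0,1]\to\mathbf R^m$ be nonrandom under $\mathbf P_n$. Suppose that $\sigma_n\sup|h_n|\to0$ and that $\sum_{n\le k<n(1)}a_k|h_n(t_k)|^2$ is bounded by a constant. Then for large $n$ there is a probability $\mathbf Q_n\ll\mathbf P_n$ under which*

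$$\mathbf E(\zeta_k\mid\mathscr F_k)=a_k\sigma_nh_n(t_k),\qquad n\le k<n(1).$$

*Events of high probability have $\mathbf Q_n$-probability tending to 1.*

PROOF. By (2), the conditional covariance $S_k$ of $\zeta_k$ is at least $c_3^2\varepsilon_k^2I$. Use the density

$$\prod_{n\le k<n(1)}\big(1+a_k\sigma_n\,\zeta_k\cdot S_k^{-1}h_n(t_k)\big).$$

Each factor has conditional mean 1 and gives $\zeta_k$ the required mean. It differs from 1 by at most $C\sigma_n|h_n(t_k)|$. So it is positive, and its conditional second moment is at most $1+Ca_k|h_n(t_k)|^2$. The density is thus bounded in $L^2$, and $\mathbf Q_n(E)\le C\mathbf P_n(E)^{1/2}$ for every event $E$. □

### Orders one and two

Choose $\rho>0$ and an inner product such that $Tu\cdot u\le\frac\rho2|u|^2$ on $U$ and $Ty\cdot y\ge4\rho|y|^2$ on $W$. Near 0 in $U$, put

$$f(u)=\pi F(u+g(u)),\qquad b_0(u)=b(u+g(u)).$$

Extend these to $U$ by cutoffs, so that $f-T$ and $b_0$ have compact support and $f-T$ has Lipschitz constant at most $\rho/2$. The flow $\psi_t$ of $f$ fixes 0 and is $e^{\rho t}$-Lipschitz for $t\ge0$. Put

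$$b_t(u)=b_0(\psi_tu),\qquad\beta(u)=\Big(\int_0^1|b_t(u)|^2dt\Big)^{1/2},\qquad B(u)=\max_{s\ge0}e^{-2\rho s}\beta(\psi_su).$$

The function $b_t(u)$ is bounded and uniformly Lipschitz in $t$. The functions $\beta$ and $B$ are Lipschitz, and $B(\psi_tu)\le e^{2\rho t}B(u)$. One may think of $B(u)$ as the strength of the noise in $w$ along the future orbit of $u$.

While $v(k)$ is in a small fixed neighborhood $\mathscr N$ of 0,

$$\begin{aligned}u_{k+1}&=u_k+a_k\big(f(u_k)+O(|w_k|)\big)+\pi G(v(k))\zeta_k,\\ w_{k+1}&=\big(I+a_kA(v(k))\big)w_k+b(v(k))\zeta_k+O(\varepsilon_k^2).\end{aligned} \tag{7}$$

Let $\Pi_k=(I+a_nA(v(n)))^{-1}\cdots(I+a_{k-1}A(v(k-1)))^{-1}$, so that $\Pi_{k+1}$ is $\mathscr F_k$-measurable. For large $n$, up to the exit from $\mathscr N$, we have $\|\Pi_k\|\le e^{-3\rho t_k}$ and

$$\Pi_kw_k=w_n+\sum_{j=n}^{k-1}\Pi_{j+1}b(v(j))\zeta_j+O(\varepsilon_n). \tag{8}$$

Finally, put $\Delta_k=u_k-\psi_{t_k}u_n$.

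LEMMA 3. *There is a constant $C$ such that, almost surely on $\Gamma$,*

$$\limsup_{n\to\infty}\mathbf P_n\Big(\sup_{k\ge n}e^{-2\rho t_k}|\Delta_k|>x\sigma_n\Big)\le C/x^2\qquad\text{for all }x>0, \tag{9}$$

*and, for all large $n$,*

$$|w_n|\le C\sigma_n\big(B(u_n)+\sigma_n\big). \tag{10}$$

PROOF. Let $\tau\ge n$ be a stopping time, no later than the exit from $\mathscr N$, with $\mathbf P_n(\tau=\infty)\ge1/2$. Suppose that a number $s$ satisfies

$$\sum_{n\le j<\tau}e^{-6\rho t_j}|b(v(j))|^2\varepsilon_j^2\le s^2$$

almost surely under $\mathbf P_n$. On $\{\tau=\infty\}$ the left side of (8) tends to 0. Chebyshev's inequality for the stopped martingale then gives

$$|w_n|\le C(s+\varepsilon_n). \tag{11}$$

First take $\tau$ to be the exit time and $s=C\sigma_n$. This shows that on $\Gamma$ we eventually have $|w_n|\le C_0\sigma_n$, for a constant $C_0$.

Now stop also when $|w_k|>C_0\sigma_k$. With high probability there is no stop. Before the stop, (7) gives

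$$\Delta_{k+1}=\Delta_k+a_k\big(f(u_k)-f(\psi_{t_k}u_n)\big)+O(a_k\sigma_ne^{\rho t_k})+\pi G(v(k))\zeta_k.$$

Consequently

$$\mathbf E(|\Delta_{k+1}|^2\mid\mathscr F_k)\le(1+3\rho a_k)|\Delta_k|^2+Ca_k\varepsilon_ne^{2\rho t_k}.$$

The conditional mean increments of $e^{-4\rho t_k}|\Delta_k|^2$ are therefore at most $Ca_k\varepsilon_ne^{-2\rho t_k}$. These bounds sum to at most $C\varepsilon_n$, and optional stopping gives (9).

Lastly, fix a large $x$ and stop also when $|\Delta_k|>x\sigma_ne^{2\rho t_k}$. For large $n$, the probability of no stop is at least $1/2$. Before the stop, $|b(v(j))|\le|b_{t_j}(u_n)|+C\sigma_ne^{2\rho t_j}$. So (11) applies with

$$s^2=C\varepsilon_n\Big(\int_0^\infty e^{-6\rho t}|b_t(u_n)|^2dt+\varepsilon_n\Big)\le C\varepsilon_n\big(B(u_n)^2+\varepsilon_n\big).$$

This proves (10). □

LEMMA 4. *Almost surely on $\Gamma$, $\sup_nB(u_n)/\sigma_n<\infty$.*

PROOF. Call $n$ a *peak* if $B(u_n)\le2\beta(u_n)$. Let $K$ be the supremum of $\beta(u_n)/\sigma_n$ over the peaks, with $K=0$ if there are none. We first show that $K<\infty$ almost surely on $\Gamma$.

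Otherwise, fix a typical $\omega\in\Gamma$ and a sequence of peaks along which $\beta_n=\beta(u_n)$ satisfies $\beta_n/\sigma_n\to\infty$. There is a unit vector $\theta\in W$, depending on $n$, such that $y(t)=(e^{-tT}b_t(u_n))^{\mathsf T}\theta$ satisfies $\int_0^1|y|^2\ge c\beta_n^2$.

For a large constant $R$, put $h_n=Ry/\beta_n$. Since $y$ is bounded and Lipschitz,

$$\sum_{n\le k<n(1)}a_k|y(t_k)|^2=\int_0^1|y|^2+O(\varepsilon_n).$$

The same holds for $b_t(u_n)$ in place of $y$, and $\varepsilon_n=o(\beta_n^2)$. So Lemma 2 applies.

Stop when $|v(k)|>\delta_n$ or $|\Delta_k|+|w_k|>(\sigma_n\beta_n)^{1/2}$. By Lemma 3, with high probability there is no stop by time $n(1)$. Before the stop, and for $k<n(1)$,

$$b(v(k))=b_{t_k}(u_n)+o(\beta_n),\qquad\Pi_{k+1}=e^{-t_kT}|_W+o(1).$$

Consider the $\theta$-component of the sum in (8) under $\mathbf Q_n$. If there is no stop, its compensator at time $n(1)$ is at least $cR\sigma_n\beta_n$. Its stopped martingale part has variance at most $C\varepsilon_n\beta_n^2$. Neither constant depends on $R$. So with $\mathbf Q_n$-probability at least $1/2$,

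$$|w_n|+|w_{n(1)}|\ge(cR-C)\sigma_n\beta_n.$$

However, $n$ is a peak, so $B(u_{n(1)})\le2e^{2\rho}\beta_n+o(\beta_n)$ with high probability. By (10), the left side is then at most $C\sigma_n\beta_n$ with high probability. For large $R$ this contradicts Lemma 2. Thus $K<\infty$.

Suppose now that $B(u_n)/\sigma_n\to\infty$ along a subsequence. Let $s$ attain the maximum in $B(u_n)$, and put $z=\psi_su_n$. Then

$$\beta(z)=B(z)=e^{2\rho s}B(u_n).$$

Let $k$ be the first time with $t_k\ge s$. By (9), $|u_k-z|/\beta(z)\to0$ in $\mathbf P_n$-probability. So with high probability $k$ is a peak, and $K\ge\beta(u_k)/\sigma_k\ge B(u_n)/(2\sigma_n)$. This contradicts the fact that $K\le K(\omega)+1$ with high probability. □

PROOF OF THEOREM 3. If $\kappa=1$, then $B(0)>0$ by Proposition 1, which contradicts Lemma 4.

Let $\kappa=2$. By Proposition 1, there is $\xi\in L\subseteq U$ with $Db(0)\xi\ne0$. The space $L$ is the reachable space of the linear control system $(T,G(0))$. So there is a continuous $h$ with

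$$\xi=\int_0^1e^{(1-t)T}G(0)h(t)\,dt.$$

Using the Euclidean inner product on matrices, define

$$\Psi(u)=\int_0^1\big\langle Db(0)e^{sT}\xi,\ b_s(u)\big\rangle\,ds,\qquad\Psi_k=\Psi(\psi_{1-t_k}u_k)\quad(n\le k\le n(1)).$$

Then $|\Psi|\le C\beta$ and $D\Psi(0)\xi=\int_0^1|Db(0)e^{sT}\xi|^2ds>0$.

Fix a typical $\omega\in\Gamma$. Since $|\Psi_k|\le CB(u_k)$, Lemmas 3 and 4 give a number $C_\omega$ such that, with high probability,

$$|\Psi_k|\le C_\omega\sigma_n,\qquad|w_k|\le C_\omega\varepsilon_n,\qquad|v(k)|\le\delta_n\qquad(n\le k\le n(1)). \tag{12}$$

The function $\Psi(\psi_{1-t}u)$ is constant along solutions of $\dot u=f(u)$. So until (12) fails, (7) and Taylor's formula give

$$\Psi_{k+1}-\Psi_k=\big(D\Psi(0)e^{(1-t_k)T}G(0)+o(1)\big)\zeta_k+O(\varepsilon_n^2),$$

where the coefficient of $\zeta_k$ is $\mathscr F_k$-measurable. Apply Lemma 2 with $h_n=Rh$. By Chebyshev's inequality, with $\mathbf Q_n$-probability at least $1/2$,

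$$\Psi_{n(1)}-\Psi_n\ge\big(R\,D\Psi(0)\xi-C\big)\sigma_n.$$

The constant $C$ does not depend on $R$, so for large $R$ this contradicts (12). □

### All finite orders

Assume the hypotheses of Theorem 4. Pass to the enlarged process of Proposition 2, and apply Proposition 3 to its drift. For a large constant $R$ and for $\eta\in[0,1]$, put

$$r_k=R\sigma_ne^{\eta t_k},\qquad N_k=N(v(k),r_k),\qquad k\ge n.$$

As long as $|v(k)|\le1/R$ and $r_k\le1/R$,

$$N_{k+1}=N_k+a_k\big((\mathcal A+\eta\mathcal D)N_k+e_k\big)+r_k^{-1}\sum_i\zeta_k^i\big(\mathcal B_iN_k+e_{k,i}\big). \tag{13}$$

Here $|e_k|+|e_{k,i}|\le C|N_k|/R$, and the $e_{k,i}$ are $\mathscr F_k$-measurable.

To verify (13), follow the parts of the step (4) in turn.

- By Proposition 3(ii), the flow adds $a_k(\mathcal AN_k+O(|N_k|/R))$.
- Along the segment $G\zeta_k$, $|N|$ changes by a bounded factor, because $|G_iN|\le C|N|/r_k$ and $\varepsilon_k\le r_k$. Since the $G_i$ are constant, the second derivative along the segment is $\sum\zeta_k^i\zeta_k^jG_iG_jN$. So the Taylor remainder is $O(\varepsilon_k^2/r_k^2)|N_k|=O(a_k/R^2)|N_k|$.
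- By Proposition 3(i), the error in (4) adds $O(\varepsilon_k^2)|N_k|$.
- Replacing $r_k$ by $r_{k+1}$ multiplies $N$ by $e^{\eta a_k\mathcal D}$.

For a linear functional $\ell$, let $d_R(\ell)$ be the essential supremum over $\Gamma$ of

$$\limsup_{n\to\infty}\frac{|\ell N(v(n),R\sigma_n)|}{|N(v(n),R\sigma_n)|}.$$

Let $\mathcal L$ be the linear space of those $\ell$ for which $d_R(\ell)\to0$ as $R\to\infty$.

LEMMA 5. *The coordinates of the first block belong to $\mathcal L$.*

PROOF. Choose $\lambda>0$ below the real parts of the eigenvalues of $T|_W$, and different from the real part of every eigenvalue of $\mathcal A$. Split $N=N^++N^-$ according to whether the eigenvalues of $\mathcal A$ have real part above or below $\lambda$. The first block of $N^-$ is zero. So it suffices to show that, for $\delta>0$ and all $R\ge R(\delta)$, we eventually have $|N_n^+|<\delta|N_n|$ on $\Gamma$.

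Choose an inner product making the two subspaces orthogonal, with $\mathcal Ax\cdot x>\lambda|x|^2$ on the first and $\mathcal Ax\cdot x<\lambda|x|^2$ on the second, for $x\ne0$. Both subspaces are invariant under $\mathcal D$. Fix $0<\eta<\min(1,\lambda/(2\kappa+2))$ so small that the same inequalities hold for $\mathcal A+\eta\mathcal D$.

Let $\tau$ be the first $k\ge n$ such that

$$|v(k)|>1/R\qquad\text{or}\qquad e^{\lambda t_k}\ge\sigma_n^{-\kappa-1}.$$

Before $\tau$ we have $r_k\le R\sigma_n^{1/2}$, so (13) applies when $n$ is large.

Suppose $|N_n^+|\ge\delta|N_n|$. Put

$$M_k=|N_n|e^{\lambda t_k},\qquad V_k=\frac{M_k^2+|N_k^-|^2}{|N_k^+|^2}.$$

Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,2/\delta^2]$ and to 1 on $[4/\delta^2,\infty]$. Then $\chi(V_n)=0$. As a function of $(N,M)\neq0$, $\chi(V)$ is smooth and homogeneous of degree 0.

The derivative of $V$ in the direction $((\mathcal A+\eta\mathcal D)N,\lambda M)$ is at most $-cV$. Where $\chi'(V)\ne0$, the error $e_k$ changes this derivative by at most $C_\delta/R$. So for large $R$, the first-order term in the increment of $\chi(V_k)$ has nonpositive conditional mean. The second-order terms are at most $C_\delta(a_k^2+\varepsilon_k^2/r_k^2)$. Hence

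$$\mathbf E_n\chi(V_\tau)\le C_\delta\sum_{k\ge n}\big(a_k^2+R^{-2}a_ke^{-2\eta t_k}\big)\le\tfrac12$$

for large $R$ and $n$.

If $|v(\tau)|\le1/R$ and $\chi(V_\tau)<1$, then $|N_\tau|\ge\delta M_\tau/2\ge c\delta/\sigma_n$. For large $n$ this violates the upper bound in Proposition 3(i). Therefore $\mathbf P_n(|v(\tau)|>1/R)\ge1/2$. Almost surely on $\Gamma$, this can hold for only finitely many $n$. □

LEMMA 6. *If $\ell\in\mathcal L$, then $\ell\mathcal A\in\mathcal L$ and $\ell\mathcal B_i\in\mathcal L$ for each $i$.*

PROOF. Fix $h\in\mathbf R^m$ and $t\in(0,1]$, and put $\mathcal A_h=\mathcal A+\sum h^i\mathcal B_i$. Use (13) with $\eta=0$, and Lemma 2 with $h_n=Rh$. Constants below do not depend on $R$. Under $\mathbf Q_n$, until time $n(1)$ or until $|v(k)|>1/R$,

$$N_{k+1}=N_k+a_k\big(\mathcal A_hN_k+O(|N_k|/R)\big)+\mu_k,$$

where $\mu_k$ is a martingale difference with $|\mu_k|\le Ca_k^{1/2}|N_k|/R$.

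By Gronwall's inequality, the stopped process has second moment at most $C|N_n|^2$. It follows that $e^{-t_k\mathcal A_h}N_k-N_n$, stopped at the same time, has second moment at most $C|N_n|^2/R^2$ for large $n$. The $\mathbf Q_n$-probability that $|v(k)|$ exceeds $1/R$ tends to 0. So with $\mathbf Q_n$-probability at least $1/2$,

$$|N_{n(t)}-e^{t\mathcal A_h}N_n|\le C|N_n|/R. \tag{14}$$

The ratio $\sigma_n/\sigma_{n(t)}$ tends to a constant $q$, equal to 1 if $\gamma<1$ and to $e^{t/(2c_0)}$ if $\gamma=1$. Thus $N_{n(t)}$ differs from $N(v(n(t)),qR\sigma_{n(t)})$ by $o(|N_{n(t)}|)$. With high probability, therefore,

$$|\ell N_{n(t)}|\le\big(d_{qR}(\ell)+1/R\big)|N_{n(t)}|.$$

By Lemma 2, this event meets the event (14) when $n$ is large. Hence

$$d_R(\ell e^{t\mathcal A_h})\le Cd_{qR}(\ell)+C/R,$$

and $\ell e^{t\mathcal A_h}\in\mathcal L$. Since $\mathcal L$ is finite-dimensional, differentiating at $t=0$ gives $\ell\mathcal A_h\in\mathcal L$. This holds for every $h$, which proves the lemma. □

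PROOF OF THEOREM 4. By Lemmas 5 and 6, Proposition 3(iv) applies to $\mathcal L$. Since $\mathbf P(\Gamma)>0$, it gives $1\le\sum_jd_R(\ell_j)$ for every $R$. The right side tends to 0 as $R\to\infty$, a contradiction. □
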